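# Probabilistic Meshless Methods on Manifolds of Arbitrarily Small Reach

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvers for partial differential equations (PDEs) on point clouds are analysed under the condition that the spacing $h$ of the cloud is small compared with the reach of the underlying manifold. Folded surfaces violate this condition, because distant parts of them nearly touch. In this paper, we determine when it can be removed, for closed $C^k$ manifolds with bounded volume and bounded local geometry. First, for hypersurfaces, we show that no lower bound on the reach is needed. If nearby parts of the surface are sampled at the same density, a polynomial-time algorithm recovers its diffeomorphism type exactly, and its position and metric with error $O(h^k)$, however narrow the folds are. The algorithm uses the fact that the sheets of an embedded hypersurface are ordered, and are therefore conditional quantiles of the cloud. Second, for arbitrary codimension and arbitrary clouds, the same conclusion holds once the reach exceeds a multiple of $h^k$. In both settings, we obtain a Gaussian process posterior for an elliptic equation which lies within $O(h^k)$ of the posterior on the true manifold, in Wasserstein distance and uniformly in the collocation set. Finally, counterexamples show that the rate and the threshold are sharp, and that the first result needs both codimension one and the sampling condition.

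**Keywords:** Probabilistic numerics, partial differential equations on point clouds, reach, manifold reconstruction, quantile regression

## 1 Introduction

Many physical and biological processes take place on curved surfaces and are described by an elliptic equation
$$\mathcal L_M u=f$$
on a closed $d$-dimensional manifold $M\subset\mathbb R^n$. Often $M$ is implicit, meaning that only a cloud $X_N\subset M$ of $N$ nodes is available. Graph Laplacians (García Trillos et al., 2020) and generalized finite differences (Suchde and Kuhnert, 2019) then discretize the operator from the neighbours of each node. Probabilistic meshless methods (PMMs) add a Gaussian process prior and return a distribution over solutions (Owhadi, 2015; Cockayne et al., 2017). Pavesi et al. (2026) recently extended them to implicit manifolds.

These methods presume that nodes which are close in $\mathbb R^n$ are close on $M$. This is guaranteed when the spacing $h$ of the cloud is small compared with the reach $\tau_M$. The same condition underlies the estimation of homology (Niyogi et al., 2008), of the manifold itself (Aamari and Levrard, 2019) and of its metric (Aamari et al., 2023).

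The reach is small for one of two reasons: high curvature, or a bottleneck between distant parts of $M$ (Aamari et al., 2019). A bottleneck is invisible to the Laplace–Beltrami operator, which depends only on the metric. Nevertheless, the existing theory requires $N\gtrsim\tau^{-d}$ nodes for a fold of width $\tau$. The question is a practical one for surfaces such as the cerebral cortex, where the two banks of a sulcus almost touch. Pavesi et al. (2026) need a stencil radius between a multiple of $h$ and a multiple of $\tau_M$, and they report that on their cortical surface the estimated reach is below the fill distance, so that no such radius exists.

Three earlier results on small reach are closest to ours. Aamari and Levrard (2019, Theorem 1) prove that, without a lower bound on the reach, the curvature at a prescribed point cannot be estimated. Tinarrage (2023) recovers the homology of immersed manifolds whose sheets have distinct tangent spaces where they meet, which is the opposite of the situation in a fold. Arias-Castro et al. (2011) cluster samples from several $C^2$ surfaces, each with reach bounded below, when these are separated by slightly more than $h^2$, and they discuss smoother surfaces. Their work anticipates the scale $h^k$ of our second setting. It does not reconstruct a metric, and it still needs a minimal separation. To our knowledge, no earlier guarantee for the topology, the metric or a PDE is uniform as the reach tends to zero.

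We give such a guarantee and determine its limits. Our main result concerns *hypersurfaces*. If nearby sheets are sampled at the same unknown density, the Riemannian manifold can be recovered with error $O(h^k)$, with constants that do not depend on the reach. This holds even when the sheets are so close that nobody can tell to which one a node belongs. In *arbitrary codimension*, and for arbitrary clouds, we prove that $\tau_M\gtrsim h^k$ suffices and that this order is necessary. The number of nodes needed for a fold of width $\tau$ thus drops from $\tau^{-d}$ to $\tau^{-d/k}$ in general, and to a constant for hypersurfaces. In both settings the resulting posterior is a Gaussian process on a manifold, and it converges as a measure on a function space.

Section 2 recalls PMMs and the reach. Section 3 states the reconstruction theorems, and Section 4 derives the error bounds for the posterior. Section 5 describes the algorithms, and Section 6 constructs the counterexamples.

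## 2 Background

We write $g$ and $d_g$ for the induced metric and the geodesic distance of $M$. Open geodesic balls are denoted by $B$ and Euclidean balls by $\mathsf B$. The fill distance of $Y\subset M$ is $\sup_{x\in M}d_g(x,Y)$.

### 2.1 Probabilistic meshless methods

We consider
$$\mathcal L_Mu=\mathfrak r\,u-\operatorname{div}(\mathfrak d\operatorname{grad}u),$$
where $\mathfrak r$ and $\mathfrak d$ are Lipschitz functions on $\mathbb R^n$ lying between two positive constants. This includes the cortical smoothing equation of Pavesi et al. (2026).

Following Owhadi (2015), we place the prior on the forcing term. Let $f\sim\mathcal{GP}(0,\Lambda)$, where $\Lambda$ is a Matérn kernel on $\mathbb R^n$ of smoothness $\nu>1$. The sample paths are $C^1$. The reproducing kernel Hilbert space $H_\Lambda$ embeds in $C_b^s(\mathbb R^n)$ for every integer $s<\nu$.

The true forcing term $f_0\in H_\Lambda$ is observed on a finite collocation set $Z\subset M$, and $u_0=\mathcal L_M^{-1}f_0$. The *reference posterior* $\Pi$ is the law of $\mathcal L_M^{-1}f$ given $f|_Z=f_0|_Z$. Its mean $\mu$ and standard deviation $\sigma$ satisfy the standard relations (Wendland, 2004; Cockayne et al., 2017)
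$$\sigma(x)=\sup\{|\mathcal L_M^{-1}w(x)|:\|w\|_\Lambda\le1,\ w|_Z=0\},\qquad|\mu(x)-u_0(x)|\le\sigma(x)\|f_0\|_\Lambda.\tag{1}$$

### 2.2 Reach and polynomial reproduction

The reach is given by (Federer, 1959, Theorem 4.18)
$$\tau_M=\inf_{x\ne y\in M}\frac{|y-x|^2}{2\operatorname{dist}(y-x,T_xM)}.\tag{2}$$
It controls the geodesic distance (Boissonnat et al., 2019, Theorem 1):
$$|x-y|<2\tau_M\quad\Longrightarrow\quad d_g(x,y)\le\tfrac\pi2|x-y|.\tag{3}$$

We also use the norming inequality of Wendland (2004, Corollary 3.11). For each degree $p$ there is $c_p>0$ such that, if $Y$ has fill distance at most $c_pr$ in a ball $D\subset\mathbb R^d$ of radius $r$, then
$$\|q\|_{L^\infty(D)}\le2\max_Y|q|\qquad\text{for all polynomials } q \text{ of degree at most }p.\tag{4}$$

## 3 Reconstruction below the reach

Fix integers $1\le d<n$ and $k\ge2$, and numbers $r_0,L,V>0$ with $Lr_0\le1/4$. Unless stated otherwise, constants depend only on these parameters.

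**Assumption 1 (Local geometry).** $M\subset\mathbb R^n$ is a closed, connected, embedded $C^k$ manifold of dimension $d$ and volume at most $V$. For each $x\in M$ it contains a graph
$$S_x=\{x+z+\varphi_x(z):z\in T_xM,\ |z|<r_0\},$$
where $\varphi_x$ takes values in $(T_xM)^\perp$, $\varphi_x(0)=0$, $D\varphi_x(0)=0$ and $\|D^j\varphi_x\|\le L$ for $2\le j\le k$.

Other parts of $M$ may come arbitrarily close to $S_x$, so the reach is not bounded below. Since $\|D\varphi_x\|\le1/4$, we have
$$B(x,r_0)\subset S_x,\qquad d_g(y,y')\le2|y-y'|\ \text{ on }S_x,\qquad\operatorname{vol}B(x,s)\ge cs^d\ \text{ for } s\le r_0.\tag{5}$$
Hence there is a constant $m\in\mathbb N$ such that $M$ contains at most $m$ points at mutual geodesic distance at least $r_0$. In particular, the diameter of $M$ is bounded.

We say that two points lie on the same *sheet* if their geodesic distance is less than $r_0$. By (5), inside any Euclidean ball of radius $r_0/8$ this is an equivalence relation with at most $m$ classes.

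An *$\eta$-reconstruction* of $M$ is a smooth closed manifold $\widehat M$, with an immersion $\hat\iota:\widehat M\to\mathbb R^n$ and induced metric $\hat g$, for which there is a $C^1$ diffeomorphism $\Phi:M\to\widehat M$ satisfying
$$|\hat\iota(\Phi(x))-x|\le\eta,\qquad(1-\eta)g\le\Phi^*\hat g\le(1+\eta)g.\tag{6}$$
It determines all geodesic distances with relative error $O(\eta)$. By the min–max principle, the same holds for all Laplace–Beltrami eigenvalues.

### 3.1 Hypersurfaces

When sheets cannot be told apart by position, they can still be counted, provided that each carries its share of the nodes.

**Assumption 2 (Balanced cloud).** $M$ has a measurable partition into cells $V_i\subset B(x_i,h)$, one for each node, whose volumes $v_i>0$ satisfy $v_i\le(1+\epsilon)v_j$ whenever $|x_i-x_j|\le h/\epsilon$.

The first condition bounds the fill distance by $h$. The second says that the two sides of a fold are sampled at about the same density. The cells and their volumes need not be known, and the density may vary over $M$.

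**Theorem 1 (Hypersurfaces of any reach).** *Let $n=d+1$. There are constants $\epsilon,h_0,C>0$ such that, under Assumptions 1 and 2 with $h\le h_0$, the algorithm of Section 5 computes from $X_N$ and $h$ the local equations of a $Ch^k$-reconstruction of $M$. It uses a number of arithmetic operations polynomial in $N$.*

Appendix B contains the proof. The theorem is compatible with the impossibility result of Aamari and Levrard (2019), because $\Phi$ is not part of the output. We recover all the sheets without deciding on which of them a given node lies.

**Proposition 2 (Random clouds).** *Let $M$ satisfy Assumption 1. Let the nodes be i.i.d. with a density $\rho\ge\rho_{\min}>0$ such that $|\rho(x)-\rho(y)|\le L_\rho|x-y|$. For all $\epsilon,b>0$ there are $C$ and $N_0$, depending also on $\epsilon,b,\rho_{\min},L_\rho$, such that for $N\ge N_0$ Assumption 2 holds with $h=C(\log N/N)^{1/d}$, with probability at least $1-N^{-b}$.*

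This is proved in Appendix A. Random samples of a hypersurface therefore give the error $(\log N/N)^{k/d}$ uniformly in the reach. This is the rate that Aamari and Levrard (2019) and Aamari et al. (2023) obtain with the reach bounded below.

### 3.2 Arbitrary codimension

In higher codimension sheets can wind around each other, and a separation is needed. It may be far smaller than the spacing of the nodes.

**Assumption 3 (Separated sheets).** $X_N$ has fill distance less than $h$, and $\tau_M\ge C_*h^k$.

**Theorem 3 (Reach of order $h^k$).** *For every $n>d$ there are constants $C_*,h_0,C>0$ such that the conclusion of Theorem 1 holds under Assumptions 1 and 3 with $h\le h_0$.*

The proof is also in Appendix B.

## 4 Error bounds for the posterior

Given a reconstruction, the *implicit posterior* $\widehat\Pi$ is the law of $\mathcal L_{\widehat M}^{-1}(f\circ\hat\iota)$ given $f|_Z=f_0|_Z$. It is a Gaussian process on $\widehat M$ that depends only on the data. Its Gram matrix is $\Lambda(Z,Z)$, the same as for the reference posterior.

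Let $\hat\mu$ and $\hat\sigma$ be its mean and standard deviation, and let $\Phi^*\widehat\Pi$ be its image under composition with $\Phi$. We write $W_2$ for the 2-Wasserstein distance on $C(M)$ with the supremum norm.

**Theorem 4 (Error bounds for the posterior).** *In the setting of Theorem 1 or Theorem 3, for every collocation set $Z$ and every $f_0\in H_\Lambda$,*
$$W_2(\Phi^*\widehat\Pi,\Pi)\le Ch^k(1+\|f_0\|_\Lambda),$$
$$|\hat\mu(\Phi(x))-u_0(x)|\le\bigl(\hat\sigma(\Phi(x))+Ch^k\bigr)\|f_0\|_\Lambda\qquad\text{for all }x\in M.$$
*If $Z$ has fill distance $h_Z$, and $s$ is an integer with $1\le s\le k$ and $s<\nu$, then $\hat\sigma\le C(h_Z^s+h^k)$. The constant depends also on $\mathfrak r$, $\mathfrak d$ and $\Lambda$, but not on $Z$ or $\tau_M$.*

Appendix C contains the proof. The collocation error and the geometric error simply add. In contrast with the bound of Pavesi et al. (2026), no Lebesgue constant multiplies the second one.

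Under Assumption 3 the algorithm assigns each node to its sheet, so that $\Phi(x_i)$ is located to within $Ch^k$. The solution is then also recovered at the original nodes.

## 5 Implementation

Fix a large constant $K$ and a small constant $\delta$, as specified in Appendix B. Put $r=Kh$ and $D=\{z\in\mathbb R^d:|z|\le r\}$.

A *patch* $\alpha$ consists of orthonormal coordinates $(z,t)\in\mathbb R^d\times\mathbb R^{n-d}$ and a polynomial map $t=q_\alpha(z)$ of degree at most $k-1$. Its centre is $y_\alpha=(0,q_\alpha(0))$. Both algorithms produce patches, *link* those which are neighbours on the same sheet, and glue the linked patches.

**Hypersurfaces.** The following steps are carried out at every node $x_i$.

1. *Direction.* Let $A=20m/\delta$. In a fixed $(1/A)$-net of the unit sphere, find $e_i$ such that the heights $e_i\cdot(x_l-x_i)$ of the nodes in $\mathsf B(x_i,Ah)$ can be covered by $m$ intervals of length $3h$. Use coordinates with origin $x_i$ and vertical axis $e_i$, and let $\mathcal C_i=D\times[-r,r]$.

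2. *Gaps.* Find $a_i\in[-8mh,0)$ and $b_i\in(0,8mh]$ such that no node of $\mathcal C_i$ has height within $3h$ of either. Put $W_i=D\times(a_i,b_i)$ and $o_i=x_i+a_ie_i$.

3. *Counts.* Let $p_i$ be the unknown number of sheets in $W_i$. For $|x_i-x_{i'}|\le30mh$, let $c_{ii'}$ be the unknown number of sheets of $\mathcal C_i$ between the heights of $o_i$ and $o_{i'}$, with a minus sign if $o_{i'}$ is lower. Estimate $p_{i'}/p_i$ and $c_{ii'}/p_i$ by the corresponding ratios of node counts, rounded to the nearest fraction with denominator at most $m$. Take the integers with these ratios, with $p_i>0$, whose greatest common divisor is one.

4. *Quantiles.* For $1\le j\le p_i$, put $\lambda=(j-\frac12)/p_i$ and $J(s)=\frac12|s|+(\lambda-\frac12)s$. The patch $(i,j)$ is given by
$$q_{ij}\in\arg\min_q\sum_{(z_l,t_l)\in X_N\cap W_i}J\bigl(t_l-q(z_l)\bigr).\tag{7}$$
This is the regression quantile of Koenker and Bassett (1978), and is a linear program.

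5. *Links.* Link $(i,j)$ and $(i',j')$ if their centres are less than $10h$ apart and $j=c_{ii'}+j'$. When $e_i\cdot e_{i'}<0$, use the condition $j=c_{ii'}+1-j'$ instead.

The principle that an embedded surface is determined by its numbers of parallel sheets comes from the theory of branched surfaces (Floyd and Oertel, 1984). Here these numbers are read from the cloud.

**Arbitrary codimension.** At each node $x_i$, consider the patches with origin $x_i$ whose $z$-plane belongs to a fixed $\delta$-net of the Grassmannian. Require $q(0)=0$ and $\|Dq(0)\|\le2\delta$, and take the coefficients of $q$ in $h^k\mathbb Z\cap[-C_0,C_0]$.

Accept the first patch for which the nodes with $z\in D$ and $|t-q(z)|\le C_0r^k$ project to a set of fill distance at most $2h$ in $D$. Call it $q_i$. Link $i$ and $i'$ if $|x_i-x_{i'}|<10h$ and $x_{i'}$ satisfies $|t-q_i(z)|\le C_1h^k$. The constants $C_0$ and $C_1$ are fixed in Appendix B.

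**Gluing.** Write $\alpha\sim\beta$ for linked patches. Keep a maximal subfamily in which distinct linked patches have centres at least $h/2$ apart. Let $\chi_\beta(y)=\chi(|y-y_\beta|/h)$, where $\chi\ge0$ is smooth, equals $1$ on $[0,4]$ and vanishes on $[5,\infty)$.

In the coordinates of $\beta$, let $s_\beta(y)=(0,t-q_\beta(z))$, viewed as a vector of $\mathbb R^n$, and let $Q_\beta$ be the projector on the $t$-space. On $U_\alpha=\mathsf B(y_\alpha,4h)$ define
$$\omega_\beta=\frac{\chi_\beta}{\sum_{\beta'\sim\alpha}\chi_{\beta'}},\qquad F_\alpha=\widetilde Q\sum_{\beta\sim\alpha}\omega_\beta s_\beta,\tag{8}$$
where $\widetilde Q(y)$ projects on the top $n-d$ eigenvectors of $\sum_{\beta\sim\alpha}\omega_\beta(y)Q_\beta$.

The manifold $\widehat M$ is the disjoint union of the sets $Z_\alpha=\{F_\alpha=0\}$, in which a point of $Z_\alpha$ is identified with the same point of $Z_\beta$ when $\alpha\sim\beta$. Formula (8) follows Fefferman et al. (2016). Restricting the sums to linked patches is what keeps nearby sheets from merging.

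## 6 Counterexamples

In this section $\mathcal L_M=I-\Delta$, and $f$ is a fixed smooth function known everywhere. We compare solutions on different manifolds through the Hausdorff distance $d_H$ between their graphs
$$\Gamma_M=\{(x,\mathcal L_M^{-1}f(x)):x\in M\}\subset\mathbb R^{n+1}.$$
This loss does not require assigning nodes to sheets, and it is controlled by (6) and Theorem 4.

**Theorem 5 (Sharpness).** *For all $d$, $n$ and $k$ there are $r_0,L,V$ and $c>0$ such that each statement below holds for a suitable $f$, with all manifolds satisfying Assumption 1. In (a)–(c), for every small $h$ there are manifolds $M^\pm$ containing the same cloud.*

*(a) (Rate.) Both have reach at least $c$, Assumption 2 holds for both, and the maxima of the two solutions differ by at least $ch^k$.*

*(b) (Codimension.) If $n\ge d+2$, both have reach at least $ch^k$, Assumption 2 holds for both, and $d_H(\Gamma_{M^+},\Gamma_{M^-})\ge c$.*

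*(c) (Balance.) If $n=d+1$, both have reach at least $ch^k$, the cloud has fill distance less than $h$ in both, and $d_H(\Gamma_{M^+},\Gamma_{M^-})\ge c$.*

*(d) (Random clouds.) If $n\ge d+2^d+1$, then for every estimator $\widehat\Gamma$ based on $N$ independent uniform nodes there is $M$ with $\tau_M\ge cN^{-k/d}$ on which $d_H(\widehat\Gamma,\Gamma_M)\ge c$ with probability at least $\frac12-o(1)$.*

Thus, outside the setting of Theorem 1, the best possible error jumps from order $h^k$ to order one when the reach falls below a multiple of $h^k$.

*Proof.* Balanced clouds are built as follows. Partition a manifold into cells of intrinsic diameter less than $h/2$, each containing a ball of radius $2\ell$, where $\ell$ is a small multiple of $h$. Place anywhere in each cell a number of nodes proportional to its volume, up to a factor $1+\epsilon/2$. Dividing each cell equally among its nodes gives Assumption 2. The assumption survives any deformation that fixes the nodes and is $C^1$-small on each cell.

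For the reach, (2) gives $\tau_M\ge\min\{1/L,w/2\}$ if all pairs with $d_g\ge r_0$ are at least $w$ apart in $\mathbb R^n$.

*Part (a).* Let $M^+$ be the unit sphere, and leave a ball of radius $\ell$ in each cell free of nodes. Obtain $M^-$ by adding an outward bump of height $\ell^k$ on each of these balls. Take $f=|x|^2-1$ near the sphere. The solution vanishes on $M^+$. On $M^-$ we have $\int u=\int f\ge ch^k$, because the bumps cover a fixed fraction of the volume.

*A common model for (b)–(d).* Fix a smooth closed connected hypersurface of $\mathbb R^{d+1}\subset\mathbb R^n$ which meets the cylinder $\{|z|\le5,\ |t|\le2\}$ exactly in the three discs $t=-1,0,1$. Write $e_0$ for the vertical direction in $\mathbb R^{d+1}$. We will replace these discs by three graphs.

Choose smooth functions $\psi_{\rm in},\psi_{\rm out}$ with values in $[0,1]$. The first equals $1$ for $|z|\le\frac12$ and $0$ for $|z|\ge1$. The second equals $0$ for $|z|\le3$ and $1$ for $|z|\ge4$. Put $\Psi=\psi_{\rm in}+\psi_{\rm out}$ and $w=\ell^k(1-\psi_{\rm out})$. Let $f\ge0$ be positive at $(0,e_0)$ and supported within distance $\frac14$ of that point.

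For $\varsigma=\pm1$, our manifolds will converge in $C^1$, as $\ell\to0$, to an immersion $\iota^\varsigma$ whose three graphs are
$$\bigl(\psi_{\rm out}+\varsigma\psi_{\rm in},\ 0,\ -\psi_{\rm out}-\varsigma\psi_{\rm in}\bigr)\ \text{ in (b) and (d)},\qquad\bigl(\Psi,\ \varsigma\psi_{\rm in},\ -\Psi\bigr)\ \text{ in (c)}.$$
In either case $\iota^+$ and $\iota^-$ induce the same metric. The difference $v$ of the two solutions satisfies $(I-\Delta)v\ge0$, not identically zero, on one of the discs: the first in (b) and (d), and the middle one in (c).

By the strong maximum principle, $v$ cannot vanish on the whole annulus $4<|z|<5$ of that disc. Each point of this annulus has a single preimage, so the two limiting solution graphs are different. Lemma 8 below applies to a fixed smooth immersion, with a constant depending on it. Hence, for small $\ell$, manifolds with opposite $\varsigma$ have solution graphs at Hausdorff distance bounded below.

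In each construction below, the graphs are bounded in $C^k$ and vertically at least $\ell^k/2$ apart. This gives Assumption 1 and the stated reach.

*Part (b).* Let $e_1$ be a second normal direction. Use the graphs $\phi^\varsigma,0,-\phi^\varsigma$, where
$$\phi^\varsigma=(\psi_{\rm out}+\varsigma\psi_{\rm in})e_0+w(e_0\cos\theta^\varsigma+e_1\sin\theta^\varsigma).$$
Here $\theta^+=0$, while $\theta^-$ passes from $\pi$ to $0$ across the shell $2\le|z|\le2+\ell$. Then $\phi^-=-\phi^+$ for $|z|\le2$ and $\phi^-=\phi^+$ for $|z|\ge2+\ell$. So $M^+$ and $M^-$ coincide as sets away from the shell. Take cells that do not cross $|z|=2$, and nodes that avoid the shell. The cloud is balanced on both manifolds.

*Part (c).* Put $s(z)=\sin(z_1/\ell)$. Let $M^+$ have the graphs
$$\phi_1=\Psi+w(s+1),\qquad\phi_0=\psi_{\rm in}+ws,\qquad\phi_{-1}=-\Psi+w(s-1),$$
and let $M^-$ have the graphs $-\phi_{-1},-\phi_0,-\phi_1$. We have $\phi_1=-\phi_{-1}$ where $s=0$. We have $\phi_0=-\phi_0$ where $s=0$ and $\psi_{\rm in}=0$. Finally, $\phi_0=-\phi_{-1}$ where $s=\frac12$ and $\psi_{\rm out}=0$. Thus $M^+\cap M^-$ has fill distance $O(\ell)$ in both manifolds, and a finite subset of it is the required cloud.

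*Part (d).* Let $\ell=(\kappa/N)^{1/d}$ with $\kappa$ small. For $a\in\mathbb Z^d$ put $\psi_a(z)=\psi(z/\ell-a)$, where $\psi$ is smooth, equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. Choose $2^d$ further orthonormal normal directions $e_{[a]}$, indexed by $a$ modulo $2$. With independent uniform signs $\varsigma$ and $\varsigma_a$, use the graphs $\phi,0,-\phi$, where
$$\phi=(\psi_{\rm out}+\varsigma\psi_{\rm in})e_0+w\sum_a\varsigma_a\psi_ae_{[a]}.$$
The metric does not depend on the signs. The nodes on the two outer graphs are $(z_i,\xi_i\phi(z_i))$, where the $\xi_i$ are independent uniform signs. The other nodes carry no information on the signs.

Join two indices in $\{\mathrm{in},\mathrm{out}\}\cup\mathbb Z^d$ if both functions are nonzero at some $z_i$. Let $I$ be the component of $\mathrm{in}$, and suppose that $\mathrm{out}\notin I$. Reverse $\varsigma$, every $\varsigma_a$ with $a\in I$, and every $\xi_i$ for which a function indexed by $I$ is nonzero at $z_i$. This preserves both the law of the signs and the observed cloud. On this event, no test guesses $\varsigma$ with probability above $\frac12$.

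If $\mathrm{out}\in I$, there is a chain of distinct points $z_i$ from $|z|\le1$ to $|z|\ge3$, with steps of length at most $2\sqrt d\,\ell$. It has at least $j=\lceil1/(\sqrt d\,\ell)\rceil$ steps. The expected number of chains with $j$ steps is at most $N(C\kappa)^j$, which tends to zero for small $\kappa$. An estimator with small enough error would identify $\varsigma$, and the claim follows. ∎

## 7 Conclusions

The condition $h\lesssim\tau_M$ is not inherent in solving PDEs on point clouds. For evenly sampled hypersurfaces, the width of the folds has no effect on the attainable order of accuracy. In general, the critical reach is $h^k$. In both settings, the implicit posterior is a Gaussian process on a reconstructed manifold, within $O(h^k)$ of the reference posterior.

Several limitations remain. The nodes are exact, the manifold is closed, and the cloud must still resolve the curvature. The constants grow with the number $m$ of sheets, and we have not tested the algorithms numerically. Theorem 4 takes the forcing term to be the restriction of an ambient function, and treats the solve on the explicit manifold $\widehat M$ as exact. For random clouds, the threshold is determined only up to a logarithmic factor and in large enough codimension.

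## Appendix A. Nearby sheets and random clouds

We write $P_x$ and $Q_x$ for the projectors on $T_xM$ and $(T_xM)^\perp$. For a hypersurface, $\mathbf n(x)$ is the outward unit normal, which exists by the Jordan–Brouwer theorem.

If a $d$-plane makes a small angle with $T_xM$, the inverse function theorem represents the sheet of $x$, near $x$, as a graph over that plane. The derivatives of this graph up to order $k$ are bounded by a constant. We use this fact without further mention.

The first lemma says that sheets of a hypersurface which are close must be nearly parallel.

**Lemma 6.** *If $n=d+1$, then $|P_y\mathbf n(x)|\le C|x-y|^{1/2}$ for all $x,y\in M$.*

*Proof.* We may assume that $s=|x-y|$ is small. If $d_g(x,y)<r_0$, then $y\in S_x$ and the left side is at most $Ls$.

Otherwise $B(x,r_0/2)$ and $B(y,r_0/2)$ are disjoint. The height above $S_x$,
$$H(p)=\mathbf n(x)\cdot\bigl(p-x-\varphi_x(P_x(p-x))\bigr),$$
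vanishes in $\mathsf B(x,r_0/4)$ only at points of $B(x,r_0/2)$. Hence $G(z)=H(y+z+\varphi_y(z))$ has constant sign on $|z|\le r_0/16$, say positive.

We have $G(0)\le2s$ and $\|D^2G\|\le C$. A step of length $\sqrt s$ against the gradient gives $0<2s-\sqrt s\,|\nabla G(0)|+Cs$. Since $\nabla G(0)=P_y\mathbf n(x)+O(s)$, the claim follows. ∎

*Proof of Proposition 2.* We use a partition argument as in Calder and García Trillos (2022). The Voronoi cells $U$ of a maximal geodesically $h/2$-separated set have diameter less than $h$ and volume at least $ch^d$.

If the constant in $h$ is large, Chernoff's bound and a union bound show that, with probability at least $1-N^{-b}$, every cell contains $(1\pm\epsilon/8)N\int_U\rho$ nodes. Divide each cell equally among its nodes. Then
$$1/v_i=\bigl(1\pm\epsilon/8+O(h)\bigr)N\rho(x_i).$$
Finally, $\rho(x_i)/\rho(x_j)=1+O(h/\epsilon)$ when $|x_i-x_j|\le h/\epsilon$. ∎

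## Appendix B. Proofs of the reconstruction theorems

Throughout, $K\ge50m$, and $h_0$ is chosen after all other constants. The constants in terms written $O(\delta)$ do not depend on $K$.

Call a patch *accurate* if $M$ contains the graph over $D$ of a map $\phi_\alpha$ such that, on $D$,
$$\|D\phi_\alpha\|\le4\delta,\qquad|q_\alpha-\phi_\alpha|+h\|Dq_\alpha-D\phi_\alpha\|\le Ch^k,\qquad\|D^2q_\alpha\|\le C.\tag{9}$$
Its *marked point* is $\bar y_\alpha=(0,\phi_\alpha(0))\in M$. If $\phi_\alpha$ is bounded in $C^k$ and $|q_\alpha-\phi_\alpha|\le Ch^k$, the derivative bounds involving $q_\alpha$ follow. Indeed, one compares $q_\alpha$ with the Taylor polynomial of $\phi_\alpha$ and uses the equivalence of norms on polynomials, rescaled to $D$.

**Lemma 7 (Gluing).** *Suppose that all patches are accurate and that their marked points include the nodes, which have fill distance less than $h$. Suppose that $\alpha\sim\beta$ exactly when $|y_\alpha-y_\beta|<10h$ and $\bar y_\alpha,\bar y_\beta$ lie on the same sheet. If $\delta$ and $h$ are small, then $\widehat M$ is a $Ch^k$-reconstruction.*

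*Proof.* *Step 1: the equations are compatible.* After thinning, the marked points have fill distance less than $3h$, by (5). The centres linked to a given one are $h/2$-separated, so their number is bounded. The denominator in (8) is at least one, and hence $|\nabla\omega_\beta|\le C/h$.

Let $\alpha\sim\alpha'$, $y\in U_\alpha\cap U_{\alpha'}$ and $\chi_\beta(y)\ne0$. Then $y_\beta$ is within $9h$ of both centres, so $\beta$ is linked to both or to neither. Therefore $F_\alpha=F_{\alpha'}$ on the overlap. For the same reason, the identification defining $\widehat M$ is an equivalence relation.

*Step 2: the zero sets.* Fix $\alpha$ and put $Q=Q_{\bar y_\alpha}$. Let $\pi$ be the nearest-point projection from $U_\alpha$ to the single graph $S_{\bar y_\alpha}$. For small $h$ it is well defined and $C^1$. Write $y=x+v$ with $x=\pi(y)$, so that
$$D\pi(y)=(I+O(|v|))P_x.\tag{10}$$

For $\beta\sim\alpha$, the point $x$ lies on the graph of $\phi_\beta$. By (9), $|s_\beta(x)|\le Ch^k$ and $\|Ds_\beta(x)P_x\|\le Ch^{k-1}$. Moreover $Q_x$, $Q_\beta$, $\widetilde Q$ and $Ds_\beta$ all equal $Q+O(\delta)$. In particular $\widetilde Q$ is smooth, with $\|D\widetilde Q\|\le C/h$. It follows that
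$$|F_\alpha(x+v)-v|\le\tfrac12|v|+C_2h^k.\tag{11}$$
Every zero of $F_\alpha$ therefore has $|v|\le2C_2h^k$.

In that region $s_\beta=O(h^k)$, so the derivatives of $\omega_\beta$ and $\widetilde Q$ contribute only $O(h^{k-1})$ to $DF_\alpha$. Thus
$$DF_\alpha=Q+O(\delta),\qquad\|DF_\alpha P_x\|\le Ch^{k-1}.\tag{12}$$
Since $F_\alpha$ lies in the range of $\widetilde Q$, the equations $F_\alpha=0$, $QF_\alpha=0$ and $Q_xF_\alpha=0$ are equivalent. By (12), $Z_\alpha$ is a smooth $d$-manifold whose tangent space at $y$ makes an angle $O(h^{k-1})$ with $T_xM$.

If $x\in S_{\bar y_\alpha}$ and $|x-y_\alpha|<\frac72h$, then (11) and (12) show that $v\mapsto v-Q_xF_\alpha(x+v)$ is a contraction of the normal ball of radius $2C_2h^k$. So exactly one point of $Z_\alpha$ projects to $x$.

*Step 3: the diffeomorphism.* The projections agree on linked overlaps and define a map $\pi:\widehat M\to M$. Given $x\in M$, choose $\beta$ with $d_g(x,\bar y_\beta)<3h$. Then $x$ has exactly one preimage in $Z_\beta$. If $y\in Z_\alpha$ is any preimage, then $y\in U_\beta$ and $\alpha\sim\beta$, so $y$ is the same point of $\widehat M$. Hence $\pi$ is bijective.

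For $\xi$ tangent to $Z_\alpha$, (10) and the angle bound give
$$|D\pi\,\xi|=\bigl(1+O(h^k)+O(h^{2k-2})\bigr)|\xi|=\bigl(1+O(h^k)\bigr)|\xi|.$$
The angle enters only through its square, as in surface finite elements (Demlow, 2009). So $\pi$ is a bijective local $C^1$ diffeomorphism, $\widehat M$ is a closed manifold, and $\Phi=\pi^{-1}$ satisfies (6). ∎

*Proof of Theorem 1.* We verify the hypotheses of Lemma 7. For a function $\psi$ on $D$, write $\langle\psi\rangle$ for its average and $\|\psi\|_*=\|\psi\|_\infty+r\operatorname{Lip}\psi$. By scaling, there is $C_3=C_3(d,k)$ with $\|q\|_*\le C_3\langle|q|\rangle$ for all polynomials of degree at most $k-1$.

Put $\gamma=\min\{1/(4mC_3),\,1/(10m^3)\}$. Then take $K$ large, and afterwards $\delta,\epsilon\le\min\{\gamma,1/(4K)\}$ small.

*Step 1: the direction is nearly normal.* By Lemma 6, the function $y\mapsto\mathbf n(x_i)\cdot y$ varies by $O(h^{3/2})$ on each sheet in $\mathsf B(x_i,Ah)$. So a vector within $1/A$ of $\mathbf n(x_i)$ passes the test.

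Conversely, let $e_i$ pass, and put $s=|P_{x_i}e_i|$. Every number in $[-sAh/2,sAh/2]$ is within $O(h^2)$ of the height of a point of $S_{x_i}$ over $|z|\le Ah/2$. It is therefore within $2h$ of the height of a node of the ball. Hence $sAh\le7mh$, and $s\le\delta/2$.

By Lemma 6 again, $M\cap\mathcal C_i$ is contained in at most $m$ disjoint graphs over $\{|z|\le2r\}$, one for each sheet. They lie in $M$ and have slope at most $\delta$, so each varies by at most $4r\delta\le h$. Being disjoint, they are ordered. Call a height in $(-r,r)$ *free* if no graph attains it.

*Step 2: the gaps exist and are free.* The heights within $3h$ of a node of $\mathcal C_i$ have measure at most $7mh$, so $a_i$ and $b_i$ exist. A graph coming within $2h$ of $a_i$ would stay within $3h$ of it and would carry a node of $\mathcal C_i$, which is excluded. The same holds for $b_i$.

Thus $\operatorname{dist}(o_i,M)\ge2h$, and $M\cap W_i$ consists of graphs $\phi_1<\dots<\phi_{p_i}$, one of which contains $x_i$. Extend this numbering by consecutive integers to all graphs of $\mathcal C_i$.

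Let $|x_i-x_{i'}|\le30mh$. The axis of $W_{i'}$ lies in $\mathcal C_i$, and $e_{i'}=\pm e_i+O(\delta)$. Its endpoint $o_{i'}$ is at least $2h$ from $M$, so its height in $\mathcal C_i$ is free and separates the graphs numbered up to $c_{ii'}$ from the others. The axis crosses the graphs one after another. Its $j'$-th point on $M$ therefore lies on graph $c_{ii'}+j'$ if $e_i\cdot e_{i'}>0$, and on graph $c_{ii'}+1-j'$ otherwise. So the links are correct once the counts are.

*Step 3: each graph carries the same share of nodes.* Consider a graph between two free heights, and the nodes $(z_l,t_l)$ on it with $z_l\in D$. Their cells lie on the same graph.

The projections of these cells are disjoint, cover $\{|z|\le r-h\}$ and lie in $\{|z|\le r+h\}$. Each lies within $h$ of its point $z_l$ and has volume $v_i(1+O(\epsilon+\delta))$. Comparing sums with integrals gives an error of order $1/K+\epsilon+\delta$, so that, by the choice of constants,
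$$\Bigl|\frac{v_i}{|D|}\sum_l\psi(z_l)-\langle\psi\rangle\Bigr|\le\gamma\|\psi\|_*.\tag{13}$$

Taking $\psi=1$ shows that the ratios of node counts differ from $p_{i'}/p_i$ and $c_{ii'}/p_i$ by at most $4m\gamma<1/(2m^2)$. Distinct fractions with denominators at most $m$ differ by at least $1/m^2$, so rounding is exact. Since $M$ is connected, any two nodes are joined by a chain of nodes with steps at most $2h$. The integers $p_i$ and $c_{ii'}$ are thus determined up to one common factor.

*Step 4: the true counts have no common divisor.* Suppose that $\kappa\ge2$ divides all of them. Group the graphs of each $W_i$ into consecutive blocks of $\kappa$. By Step 2, the blocks of $W_i$ and $W_{i'}$ agree on their common sheets whenever $|x_i-x_{i'}|\le30mh$.

Every $x\in M$ lies in the part $|z|<2h$ of some $W_i$. Consider the position of its graph within its block, counted in the direction of $\mathbf n(x)$. This position does not depend on $i$ and is locally constant, so it is constant on $M$. Consecutive graphs have opposite outward normals. The first two graphs of a block therefore have positions $(1,\kappa-1)$ or $(\kappa,2)$, which forces $\kappa=2$.

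For each block, consider the points with $|z|<2h$ that lie between its two graphs and are equidistant from them. The difference of the two distances has vertical derivative close to $2$, so these points form a $C^1$ graph. Where two such pieces meet, they are defined by the same two sheets and coincide.

Moreover, each point of a piece lies in the compact part $|z|\le\frac32h$ of some piece, namely one built at a node within $h$ of the point of $M$ just below it. The union $\Sigma$ of the pieces is thus a closed embedded $C^1$ hypersurface, disjoint from $M$.

A vertical segment joining the two graphs of a block crosses $\Sigma$ exactly once, transversally. Close it up by a path in $M$. This gives a loop with odd intersection number with a closed hypersurface of $\mathbb R^{d+1}$, which is impossible. Hence the algorithm finds the true counts.

*Step 5: the quantiles are accurate.* Fix $(i,j)$. Let $T$ be the Taylor polynomial of $\phi_j$ of degree $k-1$, so that $\zeta:=\|\phi_j-T\|_{L^\infty(D)}\le Ch^k$. Put $w=q_{ij}-T$ and $s_l=t_l-\phi_j(z_l)$. Since $J$ is $1$-Lipschitz, minimality in (7) gives
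$$\sum_l\bigl[J(s_l-w(z_l))-J(s_l)\bigr]\le2\zeta\,|X_N\cap W_i|.$$

We have $s_l>0$ on the $p_i-j$ upper graphs, where by convexity the bracket is at least $-\lambda w(z_l)$. We have $s_l<0$ on the $j-1$ lower graphs, where it is at least $(1-\lambda)w(z_l)$. On graph $j$ we have $s_l=0$, and the bracket equals $\frac12|w(z_l)|-(\lambda-\frac12)w(z_l)$.

Apply (13) on each graph. The multiples of $\langle w\rangle$ cancel, because
$$-(p_i-j)\lambda+(j-1)(1-\lambda)-(\lambda-\tfrac12)=j-\tfrac12-p_i\lambda=0.$$
What remains is
$$\tfrac12\langle|w|\rangle\le m\gamma\|w\|_*+4m\zeta\le\tfrac14\langle|w|\rangle+4m\zeta.$$
Hence $\|w\|_*\le Ch^k$, and (9) holds. Only the signs of the $s_l$ were used, which is why the distances between the sheets play no role.

*Step 6: conclusion.* The marked points at $x_i$ are the points of $M$ on the axis of $W_i$, and they include $x_i$. So Lemma 7 applies. There are at most $mN$ patches, and (7) minimizes a convex piecewise linear function of a fixed number of variables. All other steps involve sorting, counting or comparing pairs, so the cost is polynomial. ∎

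*Proof of Theorem 3.* Take $K\ge\max\{50m,\,2/c_{m(k-1)}\}$, with $c_p$ as in (4), and take $\delta$ as in Lemma 7.

*Step 1: some patch is accepted.* Choose a plane of the net within $\delta$ of $T_{x_i}M$, and round the Taylor polynomial of the sheet of $x_i$ over that plane. For a suitable $C_0$, all nodes of this sheet over $D$ satisfy $|t-q(z)|\le C_0r^k$. Their projections have fill distance at most $2h$ in $D$.

*Step 2: every accepted patch follows one sheet.* Let $q$ be accepted, and let $Y(z)$ be the point with coordinates $(z,q(z))$. Choose representatives $y_1=x_i,y_2,\dots$ of the at most $m$ sheets in $\mathsf B(x_i,2r)$. Put
$$G_l(z)=Q_{y_l}(Y(z)-y_l)-\varphi_{y_l}\bigl(P_{y_l}(Y(z)-y_l)\bigr).$$
These maps are bounded in $C^k(D)$.

Let $\|\cdot\|$ denote the supremum norm on $D$. Choose unit vectors $\xi_l$ with $\|\xi_l\cdot G_l\|=\|G_l\|$, and let $T_l$ be the Taylor polynomial of $\xi_l\cdot G_l$ of degree $k-1$. Each node used in the acceptance test lies on some sheet $l$, so $|T_l|\le Ch^k$ at its projection. Applying (4) to the product of the $T_l$ gives
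$$c\prod_l\|T_l\|\le\Bigl\|\prod_lT_l\Bigr\|\le Ch^k\max_l\prod_{l'\ne l}\|T_{l'}\|.$$
The first inequality follows from scaling and compactness, since a product of nonzero polynomials is nonzero. Hence $\|T_l\|\le Ch^k$ for some $l$, and so $\|G_l\|\le Ch^k$.

*Step 3: it is the sheet of $x_i$.* Evaluating at $z=0$ shows that $x_i$ is within $Ch^k$ of sheet $l$. This constant does not depend on $C_*$, so (3) forces $l=1$ when $C_*$ is large.

The bound $\|G_1\|\le Ch^k$ and the $C^k$ bound give $\|DG_1(0)\|\le Ch^{k-1}$. So the tangent plane of the patch at $x_i$ is within $Ch^{k-1}$ of $T_{x_i}M$. The sheet of $x_i$ is therefore a graph $\phi_i$ over $\{|z|\le2r\}$ of slope at most $4\delta$. Since the patch lies within $Ch^k$ of this graph, $|q-\phi_i|\le C_1h^k$ on $D$. This defines $C_1$ and proves (9).

*Step 4: conclusion.* A node within $10h$ of $x_i$ and on its sheet passes the linking test. Conversely, a node that passes is within $2C_1h^k$ of this sheet, and lies on it by (3) when $C_*>C_1$. So Lemma 7 applies. The number of candidate patches is polynomial in $1/h$, and $1/h\le CN^{1/d}$ because the balls $B(x_i,h)$ cover $M$. ∎

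## Appendix C. Error bounds for the posterior

We use two interior estimates for weak solutions of
$$-\operatorname{div}(a\nabla e)+be=\operatorname{div}G+G_0$$
on a Euclidean ball, where $a$ is bounded and uniformly elliptic and $b$ is bounded. On the concentric ball of half the radius, $\|e\|_\infty$ is at most $C(\|e\|_{L^2}+\|G\|_\infty+\|G_0\|_\infty)$. If $a$ is Lipschitz and $G=0$, then there $\|\nabla e\|_\infty$ is at most $C(\|e\|_\infty+\|G_0\|_\infty)$. The norms in these two bounds are taken on the whole ball (Gilbarg and Trudinger, 2001, Theorems 8.17 and 8.32 and Corollary 8.36).

**Lemma 8 (Perturbation).** *Let $M$ satisfy Assumption 1 and let (6) hold with $\eta\le\frac12$. For bounded $f$ on $M$ and $\hat f$ on $\widehat M$, the solutions $u=\mathcal L_M^{-1}f$ and $\hat u=\mathcal L_{\widehat M}^{-1}\hat f$ satisfy*
$$\|\hat u\circ\Phi-u\|_\infty\le C\bigl(\eta\|f\|_\infty+\|\hat f\circ\Phi-f\|_\infty\bigr).$$

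*Proof.* The maximum principle gives $\|u\|_\infty\le C\|f\|_\infty$. The charts $S_x$ have fixed size, and $\mathcal L_M$ has uniformly Lipschitz coefficients in them. The second interior estimate gives $\|\operatorname{grad}u\|_\infty\le C\|f\|_\infty$.

Pull back the weak equation for $\hat u$ by $\Phi$. By (6), it takes the form
$$-\operatorname{div}\bigl(a\operatorname{grad}(\hat u\circ\Phi)\bigr)+b\,\hat u\circ\Phi=(1+O(\eta))\,\hat f\circ\Phi,$$
where $a=\mathfrak dI+O(\eta)$ and $b=\mathfrak r+O(\eta)$ are bounded above and below by positive constants. Therefore $e=\hat u\circ\Phi-u$ solves an equation of the form above, with
$$\|G\|_\infty+\|G_0\|_\infty\le C\bigl(\eta\|f\|_\infty+\|\hat f\circ\Phi-f\|_\infty\bigr).$$
Testing with $e$ and using $\operatorname{vol}M\le V$ bounds $\|e\|_{L^2}$ by the same quantity. The first interior estimate, applied in each chart, completes the proof. ∎

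*Proof of Theorem 4.* Both $M$ and $\hat\iota(\widehat M)$ lie in a ball $\mathcal K$ of bounded radius. For $w\in C^1(\mathcal K)$ put
$$Ew=\bigl(\mathcal L_{\widehat M}^{-1}(w\circ\hat\iota)\bigr)\circ\Phi-\mathcal L_M^{-1}w.$$
Lemma 8 gives $\|Ew\|_\infty\le Ch^k\|w\|_{C^1(\mathcal K)}$.

The conditioned forcing term has the law of $\bar f+f^\circ$, where $\bar f$ is the kernel interpolant of $f_0$ on $Z$ and $f^\circ=f-\mathbb E[f\mid f|_Z]$. The interpolant has minimal norm, so $\|\bar f\|_{C^1(\mathcal K)}\le C\|f_0\|_\Lambda$. The prior is the sum of $f^\circ$ and an independent centred process. Jensen's inequality therefore gives, for every $Z$,
$$\mathbb E\|f^\circ\|^2_{C^1(\mathcal K)}\le\mathbb E\|f\|^2_{C^1(\mathcal K)}\le C.$$

Couple the two posteriors through the same $f^\circ$. Their difference is $E\bar f+Ef^\circ$, which proves the Wasserstein bound. It also shows that
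$$\|\hat\mu\circ\Phi-\mu\|_\infty\le Ch^k\|f_0\|_\Lambda,\qquad\|\hat\sigma\circ\Phi-\sigma\|_\infty\le Ch^k.$$
Together with (1), these give the bound for the posterior mean.

It remains to show that $\sigma\le Ch_Z^s$. Since $\sigma\le C$, we may assume that $h_Z$ is small. Let $\|w\|_\Lambda\le1$ and $w|_Z=0$. In the chart $S_x$, the function $w$ is bounded in $C^s$. On a ball of radius $Ch_Z$, its Taylor polynomial of degree $s-1$ is $O(h_Z^s)$ at the points of $Z$, which have fill distance at most $2h_Z$ in that ball. By (4), $|w(x)|\le Ch_Z^s$. The maximum principle and (1) give the claim. ∎
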